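# Hardness of finding $k$ without a choice of coordinates

Claude

*Autonomous unpublished manuscript*

Bhattacharyya, Kannan and Kumar determine the number of clusters from two assumptions: the cluster means are separated, and no cluster has a tight sub-cluster (**NTSC**). A linear change of coordinates can destroy the first assumption, but it preserves the second. So the least number of **NTSC** parts of the data is a coordinate-free value of $k$. We ask: (i) Can this number be approximated in polynomial time? (ii) Can one at least tell a single cluster from two clusters which are well separated in unknown coordinates? We show that both answers are no. The number always lies between $1$ and about $100\sqrt n/\log n$, and approximating it within $n^{1/2-\beta}$ is NP-hard under randomized reductions. Under the randomized Exponential Time Hypothesis, the two ends of this range cannot be told apart, even if **NTSC** is relaxed by any constant factor. Our main reduction hides an arbitrary one-dimensional distribution. It is hard to distinguish data which look Gaussian in every direction from data which have that distribution in some direction.

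## 1 Introduction

The number of clusters in a data set should not depend on the units in which its features are recorded. Bhattacharyya, Kannan and Kumar [BKK20] compute this number when the cluster means are far apart in Euclidean distance and each cluster satisfies **NTSC**. Only the first requirement involves the units.

Let $P$ be a set of $n$ points, counted with multiplicity. For $S\subseteq P$ and a unit vector $v$, the *marginal* of $S$ along $v$ is the distribution of $v\cdot x$ for uniform $x\in S$. Let $\sigma_v(S)$ be its standard deviation, and put $n_0=\lceil\sqrt n\log n/100\rceil$. For $\lambda\ge1$, we say that $C\subseteq P$ is $\lambda$-**NTSC** if
$$\sigma_v(T)^2\ \ge\ \frac{|T|^2}{\lambda|C|^2}\,\sigma_v(C)^2\qquad\text{for all unit $v$ and all $T\subseteq C$ with $|T|\ge n_0$.}$$
The condition **NTSC** of [BKK20] is the case $\lambda=125$. Let $k_\lambda(P)$ be the least number of $\lambda$-**NTSC** sets into which $P$ can be partitioned.

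This number is unchanged by invertible linear maps. Suppose that in *some* coordinates $P$ has a ground truth of $k$ **NTSC** clusters which meets the separation and size conditions of [BKK20]. Then their Theorem 1.1 implies $k_{125}(P)=k$. Their algorithms, however, must be given those coordinates. This suggests two questions:

- Can $k_\lambda(P)$ be approximated in polynomial time?
- Can one distinguish a single **NTSC** cluster from data which split into two well-separated clusters after an unknown linear map?

Any set of at most $n_0$ points is $\lambda$-**NTSC**. Hence $1\le k_\lambda(P)\le\lceil n/n_0\rceil$, and an approximation ratio of $O(\sqrt n/\log n)$ is trivial. Our first result shows that the exponent cannot be improved.

**Theorem 1.1.** *Fix $\beta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm distinguishes $k_{125}(P)=1$ from $k_{125}(P)\ge n^{1/2-\beta}$.*

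The instances in this theorem violate **NTSC** only slightly. One could therefore hope to avoid it by allowing slack in the constant $125$. Our main results rule this out.

### 1.1 Our Contributions

- We prove that checking **NTSC** itself is hard (Theorem 1.1). The hardness theorem of [BKK20] concerns a different task: finding a subset of given size with small $\max_v\sigma_v$.
- The trivial bound on $k$ cannot be improved by a factor $1+\delta$, even when the constant in **NTSC** is relaxed by a growing factor (Theorem 1.2).
- One cluster cannot be told from two equal clusters which are any constant number of standard deviations apart in unknown coordinates (Theorem 1.3).
- Every fixed non-Gaussian marginal is hard to detect (Theorem 1.4). This also gives hardness of certifying almost Euclidean subspaces of $\ell_1$, and of certifying that a mean is stable under deletions.

### 1.2 Statement of results and Our Techniques

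The randomized Exponential Time Hypothesis (ETH) says that no randomized algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$. Call a problem on $n$ points *hard* if, under ETH, it has no randomized algorithm running in time $n^{(\log n)^{1-\beta}}$ for any $\beta>0$. All our instances have dimension at most $n^{1/10}$.

**Theorem 1.2.** *Fix $\delta\in(0,1]$ and $\lambda\ge125$. It is hard to distinguish between:*

*(a) $k_{125}(P)=1$;*

*(b) no subset of $P$ with at least $(1+\delta)n_0$ points is $\lambda$-**NTSC**, so that $k_\lambda(P)\ge n/((1+\delta)n_0)$.*

*Under ETH, there is no polynomial time algorithm even for $\lambda=2^{(\log n)^{1/4-\beta}}$, for any fixed $\beta\in(0,1/4)$.*

The conditions in part (b) of the next theorem are those under which [BKK20, Theorem 1.3] finds $k$. We recall them in Section 1.4.

**Theorem 1.3.** *Fix $\gamma\ge1$. It is hard to decide which of the following holds, where either answer is allowed if both do:*

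*(a) $k_{125}(P)=1$;*

*(b) an invertible linear image of $P$ splits into two clusters of size $n/2$ which are $\gamma$-separated and satisfy **weak-NTSC**.*

Both theorems come from one construction, which can hide any marginal. Let $d_W$ denote the quadratic Wasserstein distance.

**Theorem 1.4.** *Fix a distribution $\nu\neq N(0,1)$ with mean $0$ and variance $1$, and a sufficiently small $\varepsilon>0$. It is hard to distinguish between:*

*(a) $P$ satisfies **NTSC**, and every marginal of $P$ is within $\varepsilon$ of $N(0,1)$ in $d_W$;*

*(b) some marginal of $P$ is within $\varepsilon$ of $\nu$ in $d_W$.*

**From rank-one tensors to marginals.** Each coordinate of our data is a polynomial in a Gaussian vector $g$. So each direction in the data is a polynomial, described by its tensors of Hermite coefficients. Choosing the coordinates amounts to choosing subspaces of allowed tensors.

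If the powers $a^{\otimes j}$ of a unit vector are allowed, then so is every low-degree polynomial in $a\cdot g$. These polynomials approximate any distribution. If instead every allowed tensor is nearly orthogonal to all products of two smaller tensors, then a central limit theorem makes every allowed polynomial nearly Gaussian. A theorem of Harrow and Montanaro lets us produce the first situation from a satisfiable formula and the second from an unsatisfiable one.

To force a large value of $k$, we place many independent copies of the construction side by side. No large subset of the sample can repair the bad marginal in all the copies.

We leave two points open. We do not prove NP-hardness in Theorems 1.2–1.4, although for constant parameters it would follow from NP-hardness of the problem in Claim 1.6. Also, the two clusters in Theorem 1.3(b) are shown to satisfy only **weak-NTSC**, and not **NTSC**.

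### 1.3 Related Work

Diakonikolas, Kane, Lee and Pittas [DKLP23] reduce the separation needed in [BKK20] under a variant of **weak-NTSC**. Their conditions are also Euclidean. Affine-invariant clustering is possible for separated Gaussian mixtures [BV08]. Anti-concentration, which is closely related to **NTSC**, can be certified for samples from certain families of distributions [BKRTV24].

The closest hardness result is due to Barak, Brandão, Harrow, Kelner, Steurer and Zhou [BBHKSZ12]. They show under ETH that the largest fourth moment of a marginal is hard to approximate. We take from them the idea of starting from [HM13]. A large fourth moment may be caused by points which carry almost none of the variance, so it is compatible with **NTSC**.

Under the Small Set Expansion hypothesis, Hardt and Moitra [HaM13] prove hardness of robust subspace recovery, and Hopkins and Li [HL19] prove hardness of certifying that a mean is stable under deletions. NP-hardness is known for approximating the sparsest vector in a subspace [BGLR25] and the largest mean absolute value of a marginal [BRS15]. Neither guarantee prevents a marginal from being concentrated near zero.

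There are also statistical query lower bounds [DKS17, DKRS24] and lattice-based lower bounds [BRST21] for distinguishing a Gaussian from "parallel pancakes". These already indicate that **NTSC** is difficult to test. But their hidden marginal matches a growing number of Gaussian moments, at least approximately, so it cannot be a fixed $\nu$. For two Gaussians with unknown covariance, [DDW21] gives evidence of hardness against restricted classes of algorithms.

The central limit theorem we use is the fourth moment theorem of Nualart and Peccati [NuP05], in the quantitative form of Nourdin and Peccati [NoP12]. De and Servedio [DS14] applied it to polynomials whose coefficient tensors have small flattenings, for the purpose of approximate counting. The calculation in Lemma 3.2 follows these works.

### 1.4 Preliminaries

Let $\sigma(S)=\max_v\sigma_v(S)$. We recall two conditions from [BKK20].

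**Separation Condition:** Clusters are $\gamma$-separated if any two of their means are at distance at least $\gamma\max_i\sigma(C_i)$.

**Weak No Tight Sub-cluster Condition (weak-NTSC):** For each cluster $C$ and each $T\subseteq C$ with $|T|\ge n_0$, we have $\sigma(T)^2\ge\frac{|T|^2}{125|C|^2}\sigma(C)^2$.

Our source of hardness is the following result, which builds on [ABDFS09].

**Theorem 1.5** ([HM13]). *Given a 3-CNF formula with $m$ clauses and an integer $t\le m$, one can compute a Hermitian operator $0\preceq M\preceq I$ on $\mathbb C^{N_0}\otimes\mathbb C^{N_0}$ in time $\mathrm{poly}(N_0)$, where $\log N_0=t\sqrt m\,\mathrm{polylog}\,m$. The maximum of $\langle y\otimes z,M(y\otimes z)\rangle$ over unit $y,z$ is at least $1-2^{-t}$ if the formula is satisfiable, and at most $2^{-t}$ otherwise.*

We need a real version of it and a sampling lemma. Both are proved in the appendix.

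**Claim 1.6.** *Given the formula and $\eta\in[2^{-m/4},1/2]$, one can compute a real symmetric operator $0\preceq Q\preceq I$ on $\mathbb R^N\otimes\mathbb R^N$ in time $\mathrm{poly}(N)$, where $\log N=\log(1/\eta)\sqrt m\,\mathrm{polylog}\,m$, such that:*

- *if the formula is satisfiable, then $\langle a\otimes a,Q(a\otimes a)\rangle\ge1-\eta^4$ for some unit $a$;*
- *otherwise, $\langle a\otimes b,Q(a\otimes b)\rangle\le\eta^4$ for all unit $a,b$.*

**Lemma 1.7.** *Let $X\in\mathbb R^D$ have mean $0$ and covariance $I$, with $D\le n^{1/10}$ and $\mathbb E|X|^4\le\sqrt n$. Let $P$ consist of $n$ independent samples, and put $\kappa=n^{-1/10}$. With probability $1-o(1)$, the following hold for all unit $v$.*

*(a) The average of $(v\cdot x)^2$ over $P$ lies in $[1-\kappa,1+\kappa]$.*

*(b) The marginal of $P$ along $v$ and the law of $v\cdot X$ differ by at most $\kappa$ on every interval.*

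*(c) If $v\cdot X$ has density at most $B$, then every $T\subseteq P$ with $|T|\ge n_0$ satisfies*
$$\sigma_v(T)^2\ge\frac{1-5\kappa}{12B^2}\cdot\frac{|T|^2}{n^2}.$$

Write $X^J$ for the concatenation of $J$ independent copies of $X$. The threshold $n_0$ is always determined by the full sample size $n$.

**Lemma 1.8.** *Suppose that for every $s$ with $s_0\le s\le n$, a set of $s$ independent samples of $X$ is $\lambda$-**NTSC** with probability at most $e^{-\rho s}$. Let $P$ consist of $n$ independent samples of $X^J$, where $J\ge3\ln n/\rho$. With probability $1-o(1)$, no subset of $P$ with at least $s_0$ points is $\lambda$-**NTSC**.*

**Proof:** If a subset is $\lambda$-**NTSC**, then so is its projection to each of the $J$ blocks of coordinates. For a fixed set of indices, these projections are independent. A union bound gives failure probability at most $\sum_{s\ge s_0}n^se^{-\rho sJ}\le\sum_{s\ge1}n^{-2s}$. ∎

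We describe the reductions with real numbers. The inequalities we need have inverse-polynomial slack, so polynomially many bits suffice. In particular, an approximate diagonalization is the exact diagonalization of a nearby form. Throughout, $Z$ denotes a standard normal variable, and instances are assumed to be large.

## 2 A Simple Proof of NP-hardness

In this section we prove Theorem 1.1. We are given a graph with $N$ vertices and edge set $E\ne\emptyset$, and an integer $1\le q<N$. It is NP-hard to decide whether the clique number $\omega$ exceeds $q$. By the Motzkin–Straus theorem [MS65],
$$\max_{|v|=1}\sum_{ij\in E}v_i^2v_j^2=\frac12\Big(1-\frac1\omega\Big).$$

Let $\varepsilon=N^{-3}$. Independently pick a uniform edge $ij$, a uniform sign $\xi$, and a uniform $R\in\{r,2-r\}$, where $r$ is fixed below. Then draw $X$ from the centered Gaussian with covariance
$$R\big(I+\varepsilon\xi(e_ie_j^T+e_je_i^T)\big).$$
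The vector $X$ has covariance $I$. For unit $v$, the density $f_v$ of $v\cdot X$ is a mixture of centered Gaussian densities. Its maximum is
$$f_v(0)=\frac{\mathbb E R^{-1/2}}{\sqrt{2\pi}}\,h(v),\qquad h(v)=\mathbb E(1+2\varepsilon\xi v_iv_j)^{-1/2}=1+\frac{3\varepsilon^2}{2|E|}\sum_{ij\in E}v_i^2v_j^2+O(\varepsilon^4).$$
Hence $\max_vh(v)=1+\frac{3\varepsilon^2}{4|E|}(1-1/\omega)+O(N^{-12})$. The main terms for $\omega=q$ and $\omega=q+1$ differ by at least $N^{-10}$. Let $h_0$ be their midpoint.

Put $B_0=\sqrt{125/12}$ and $\zeta=N^{-11}$. By continuity, we can choose $r\in[10^{-3},1]$ with $h_0\,\mathbb ER^{-1/2}=\sqrt{2\pi}B_0$. Then $\max_vf_v(0)$ is at most $(1-\zeta)B_0$ if $\omega\le q$, and at least $(1+\zeta)B_0$ if $\omega>q$.

Let $P$ consist of $n=N^K$ samples of $X^J$, where $J=\zeta^{-11}$. We take the constant $K$ large enough that Lemma 1.7 applies with $\kappa\le\zeta/10$.

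**Case $\omega\le q$.** Consider a unit vector $v=(w_1v_1,\dots,w_Jv_J)$, where the $v_l$ are unit vectors and $\sum w_l^2=1$. Given the $J$ random covariance matrices $\Sigma_l$, the variable $v\cdot X^J$ is Gaussian with variance $\sum_lw_l^2\,v_l^T\Sigma_lv_l$. Since $t^{-1/2}$ is convex, the density of $v\cdot X^J$ is at most $\sum_lw_l^2f_{v_l}(0)\le(1-\zeta)B_0$. By Lemma 1.7, every $T$ with $|T|\ge n_0$ satisfies
$$\frac{\sigma_v(T)^2}{\sigma_v(P)^2}\ge\frac{1-5\kappa}{(1+\kappa)(1-\zeta)^2}\cdot\frac{|T|^2}{125n^2}\ge\frac{|T|^2}{125n^2}.$$
So $k_{125}(P)=1$.

**Case $\omega>q$.** Fix $v$ with $f:=f_v(0)\ge(1+\zeta)B_0$, and let $Y=v\cdot X$. The variances in the mixture lie between two positive constants. So $f_v(t)\ge(1-O(\zeta^2))f$ for $|t|\le\zeta$. Define
$$\theta=\Pr[|Y|\le\zeta]\ge2\zeta f(1-O(\zeta^2)),\qquad u=\mathbb E\big[Y^2\mathbf 1_{|Y|\le\zeta}\big]\le\tfrac23f\zeta^3.$$
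Since $\mathrm{Var}(Y)=1$,
$$\theta^3\,\mathrm{Var}(Y)-125u\ \ge\ 8f\zeta^3\big(f^2(1-O(\zeta^2))-B_0^2\big)\ \ge\ \zeta^4.\tag{1}$$

Let $C$ consist of $s\ge n_0/\zeta$ samples of $X$. Consider the averages over $C$ of $Y$, $Y^2$, $\mathbf 1_{|Y|\le\zeta}$ and $Y^2\mathbf 1_{|Y|\le\zeta}$. By Bernstein's inequality, all four are within $\zeta^5$ of their expectations, except with probability $e^{-c\zeta^{10}s}$ for a constant $c>0$.

In that event, (1) gives $\hat\theta^3\sigma_v(C)^2>125\hat u$, where hats denote empirical values. Let $T=\{x\in C:|v\cdot x|\le\zeta\}$. Then $|T|=\hat\theta s\ge n_0$, and
$$\sigma_v(T)^2\le\hat u/\hat\theta<\hat\theta^2\sigma_v(C)^2/125.$$
So $C$ violates **NTSC**. By Lemma 1.8, with probability $1-o(1)$ every **NTSC** subset of $P$ has fewer than $n_0/\zeta$ points. Thus $k_{125}(P)\ge\zeta n/n_0$, which exceeds $n^{1/2-\beta}$ for large $K$. This proves Theorem 1.1.

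## 3 Hardness with an Arbitrary Slack in NTSC

We describe the reduction in Section 3.1 and deduce Theorem 1.2 in Section 3.2.

### 3.1 The Reduction

Let $g$ be a standard Gaussian vector and $H_j$ the monic Hermite polynomial of degree $j$. For a tensor $A$ of order $j$, let $\mathcal H_j(A)$ be its multiple Wiener integral. This polynomial in $g$ is linear in $A$, depends only on the symmetrization of $A$, and satisfies $\mathcal H_j(a^{\otimes j})=H_j(a\cdot g)$ for unit $a$. We write $|A|$ for the Euclidean norm, and $A\otimes_rA'$ for the contraction along $r$ indices.

We use the following standard facts [NoP12, Chapters 2 and 5]. The tensors $A,A'$ are symmetric.

- **(F1)** $\mathbb E\,\mathcal H_i(A)\mathcal H_j(A')$ equals $j!\langle A,A'\rangle$ if $i=j$, and $0$ otherwise.
- **(F2)** $\partial_p\mathcal H_j(A)=j\,\mathcal H_{j-1}(A(p,\cdot))$, and $\mathcal H_i(A)\mathcal H_j(A')=\sum_{r\ge0}r!\binom ir\binom jr\mathcal H_{i+j-2r}(A\otimes_rA')$.
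- **(F3)** Let $F=\sum_{j=1}^\ell F_j$ have variance $1$, with $F_j$ in the range of $\mathcal H_j$. Then $d_{TV}(F,Z)\le2\,\mathbb E\big|1-\sum_{i,j}\frac1j\nabla F_i\cdot\nabla F_j\big|$.
- **(F4)** A polynomial $F$ of degree at most $\ell$ in Gaussians satisfies $\mathbb EF^4\le9^\ell(\mathbb EF^2)^2$.

The reduction is shown in Figure 1. Its parameters are a degree $\ell$, a noise level $\tau\in(0,1)$, and a number of copies $J\le\lceil\ln^2n\rceil$.

> 1. Set $\eta=\tau/(16\ell^34^\ell)$, and compute $Q$ from the formula by Claim 1.6.
> 2. Let $V_1=\mathbb R^N$. For $2\le j\le\ell$, diagonalize the quadratic form $A\mapsto|A|^2-\langle A,(Q\otimes I)A\rangle$ on symmetric tensors of order $j$. Let $V_j$ be the span of the eigenvectors with eigenvalue at most $\eta^2$.
> 3. Let $V=V_1\oplus\dots\oplus V_\ell$. For standard Gaussian $g\in\mathbb R^N$, define $\Phi(g)\in V$ by
> $$(A_1,\dots,A_\ell)\cdot\Phi(g)=\sum_{j=1}^\ell\mathcal H_j(A_j)/\sqrt{j!}\qquad\text{for all }(A_1,\dots,A_\ell)\in V.$$
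> 4. Let $X=\sqrt{1-\tau^2}\,\Phi(g)+\tau g'$, where $g'$ is an independent standard Gaussian in $V$.
> 5. Output a set $P$ of $n=2N^{40\ell}$ independent samples of $X^J$.
>
> **Figure 1:** The reduction **Lift**$(\ell,\tau,J)$.

**Analysis.** The reduction takes time $\mathrm{poly}(n)$, and
$$\log n\le\ell\,\big(\ell+\log(1/\tau)\big)\sqrt m\,\mathrm{polylog}\,m.\tag{2}$$
For constant $\ell$ and $\tau$, this gives $n^{(\log n)^{1-\beta}}=2^{o(m)}$. So any problem which distinguishes the outputs on satisfiable and unsatisfiable formulas is hard.

By (F1), $X^J$ has mean $0$ and covariance $I$. Its dimension is $D\le J\ell N^\ell\le N^{4\ell}$. By (F4), $\mathbb E|X^J|^4\le9^\ell D^2\le\sqrt n$. So Lemma 1.7 applies to $P$.

**Case of an unsatisfiable formula.** A *flattening* of a symmetric tensor of order $j$ is the matrix with rows indexed by the first $r$ indices and columns by the rest, where $1\le r\le j-1$.

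**Lemma 3.1.** *If the formula is unsatisfiable, then every flattening of every $A\in V_j$ has spectral norm at most $2\eta|A|$.*

**Proof:** Let $|A|=1$, and let $U,U'$ be unit tensors of orders $r$ and $j-r$. We must bound $\langle A,U\otimes U'\rangle$. Let $Q'$ apply $Q$ to positions $r$ and $r+1$. Since $A$ is symmetric, $\langle A,(I-Q')A\rangle\le\eta^2$. As $0\preceq Q'\preceq I$, it follows that $|(I-Q')A|\le\eta$.

Write $U=\sum_pe_p\otimes a_p$ and $U'=\sum_qb_q\otimes e_q$. Here $a_p,b_q\in\mathbb R^N$, and $e_p,e_q$ are standard basis tensors for the other positions. By Claim 1.6,
$$|Q'(U\otimes U')|^2\le\sum_{p,q}\langle a_p\otimes b_q,Q(a_p\otimes b_q)\rangle\le\eta^4\sum_{p,q}|a_p|^2|b_q|^2=\eta^4.$$
Therefore $|\langle A,U\otimes U'\rangle|\le|(I-Q')A|+|Q'(U\otimes U')|\le\eta+\eta^2$. ∎

We now show that every direction is nearly Gaussian.

**Lemma 3.2.** *If the formula is unsatisfiable, then for every unit $v$ we have $d_{TV}(v\cdot X^J,Z)\le\tau/4$, and $v\cdot X^J$ has density at most $1/2$.*

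**Proof:** Collect the $J$ copies of $g$ into one Gaussian vector in $\mathbb R^{JN}$. Then $v\cdot X^J=\sqrt{1-\tau^2}F+\tau Z'$, where $Z'$ is an independent standard normal and
$$F=\sum_jF_j,\qquad F_j=\mathcal H_j(A_j)/\sqrt{j!},\qquad\sum_j|A_j|^2=1.$$
Each $A_j$ is a direct sum of $J$ tensors from $V_j$. Its flattenings are block diagonal, so they have spectral norm at most $2\eta$ by Lemma 3.1.

By (F2),
$$\frac1j\nabla F_i\cdot\nabla F_j=\frac{i}{\sqrt{i!\,j!}}\sum_{r=1}^{\min(i,j)}(r-1)!\binom{i-1}{r-1}\binom{j-1}{r-1}\mathcal H_{i+j-2r}(A_i\otimes_rA_j).$$
The term with $r=i=j$ is the constant $|A_j|^2$, and these constants sum to $1$.

In every other term, $r<\max(i,j)$. So $A_i\otimes_rA_j$ is the product of a flattening with a matrix of Frobenius norm at most $1$. Hence $|A_i\otimes_rA_j|\le2\eta$. Symmetrization does not increase the norm, so by (F1) the $L^2$ norm of this term is at most
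$$\frac{i\,(r-1)!}{\sqrt{i!\,j!}}\binom{i-1}{r-1}\binom{j-1}{r-1}\sqrt{(i+j-2r)!}\cdot2\eta=\frac rj\sqrt{\binom ir\binom jr\binom{i+j-2r}{i-r}}\cdot2\eta\le2\cdot4^\ell\eta.$$
There are at most $\ell^3$ such terms. So (F3) gives $d_{TV}(F,Z)\le4\ell^34^\ell\eta=\tau/4$. Scaling and adding independent noise do not increase this distance, which proves the first statement.

Let $\varphi_\tau$ be the density of $\tau Z'$, so that $0\le\varphi_\tau\le1/(\tau\sqrt{2\pi})$. The density of $v\cdot X^J$ at $t$ is
$$\mathbb E\,\varphi_\tau\big(t-\sqrt{1-\tau^2}F\big)\le\mathbb E\,\varphi_\tau\big(t-\sqrt{1-\tau^2}Z\big)+\frac{\tau/4}{\tau\sqrt{2\pi}}\le\frac{5}{4\sqrt{2\pi}}<\frac12.\qquad∎$$

**Corollary 3.3.** *If the formula is unsatisfiable, then with probability $1-o(1)$ the set $P$ is $4$-**NTSC**. In particular, $k_{125}(P)=1$.*

**Proof:** Apply Lemma 1.7(a) and (c) with $B=1/2$. ∎

**Case of a satisfiable formula.** Let $a$ be the unit vector given by Claim 1.6.

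**Lemma 3.4.** *Suppose the formula is satisfiable. Let $\phi$ be a polynomial of degree at most $\ell$ with $\mathbb E\phi(Z)=0$ and $\mathbb E\phi(Z)^2=1$. Then some unit $v\in V$ satisfies $\|v\cdot X-\phi(a\cdot g)\|_{L^2}\le2\tau$.*

**Proof:** The form in line 2 is positive semidefinite, and its value at $a^{\otimes j}$ is at most $\eta^4$. Its eigenvalues outside $V_j$ exceed $\eta^2$. So $a^{\otimes j}$ is within $\eta$ of $V_j$.

Write $\phi=\sum_{j=1}^\ell c_jH_j/\sqrt{j!}$, where $\sum c_j^2=1$. The unit vector $(c_ja^{\otimes j})_{j\le\ell}$ is within $\eta$ of $V$, and hence within $2\eta$ of a unit vector $v\in V$. By (F1), $\|v\cdot\Phi(g)-\phi(a\cdot g)\|_{L^2}\le2\eta$. Finally, $\|v\cdot X-v\cdot\Phi(g)\|_{L^2}\le\sqrt2\,\tau$, and $2\eta+\sqrt2\,\tau\le2\tau$. ∎

### 3.2 From One Direction to Many Clusters

We now prove Theorem 1.2. Choose $R\ge1$ with $\Pr[|Z|>R]\le\delta/8$, and let $p=\Pr[Z\ge2R]$. Let $\ell$ be odd and large enough in terms of $p$, with $2^\ell\ge\lambda$. Run **Lift** with $\tau=\sqrt p\,\ell^{-\ell}/4$ and $J=\lceil\ln^2n\rceil$. If the formula is unsatisfiable, Corollary 3.3 gives (a).

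Suppose it is satisfiable. Apply Lemma 3.4 to $\phi(z)=z^\ell/c$, where $c=\sqrt{(2\ell-1)!!}\le\ell^\ell$. Let $Y=v\cdot X$ and $w=R^\ell/c\ge\ell^{-\ell}$. Markov's inequality gives $\Pr[|Y-\phi(a\cdot g)|>w]\le4\tau^2/w^2\le p/4$. Hence
$$\Pr[|Y|>2w]\le\delta/4,\qquad\Pr[Y\ge(2^\ell-1)w]\ge3p/4.$$

Let $C$ consist of $s\ge(1+\delta)n_0$ samples of $X$. By Hoeffding's inequality, both of the following hold except with probability $2e^{-p^2s/8}$:

- the set $T=\{x\in C:|v\cdot x|\le2w\}$ has at least $(1-\delta/2)s\ge\max(n_0,s/2)$ points;
- at least $ps/2$ points of $C$ have $v\cdot x\ge(2^\ell-1)w$.

Clearly $\sigma_v(T)^2\le4w^2$. The variance of $s$ numbers is $s^{-2}$ times the sum of squared differences over unordered pairs. So $\sigma_v(C)^2\ge\frac p4(2^\ell-3)^2w^2$.

It follows that $C$ is not $\lambda$-**NTSC** if $\lambda<p(2^\ell-3)^2/64$, and this holds by the choice of $\ell$. Lemma 1.8 with $\rho=p^2/16$ now gives (b).

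For constant $\lambda$, both $\ell$ and $\tau$ are constants, so the problem is hard. For the last statement, let $\ell$ be the least odd integer above $m^{1/4-\beta}$. Then (2) gives $\log n\le m^{1-2\beta}\,\mathrm{polylog}\,m=o(m)$. Thus $2^{(\log n)^{1/4-\beta}}\le2^\ell$, and $\mathrm{poly}(n)=2^{o(m)}$. This proves Theorem 1.2.

## 4 Hiding a Prescribed Marginal

In this section we prove Theorem 1.4. Choose a function $\psi$ such that $\psi(Z)$ has law $\nu$. Polynomials are dense in $L^2$ of the Gaussian measure. So some polynomial $\phi$ with mean $0$ and variance $1$ satisfies $\|\phi(Z)-\psi(Z)\|_{L^2}\le\varepsilon/100$. Let $\ell$ be its degree. We run **Lift**$(\ell,\tau,1)$ with a small constant $\tau\le\varepsilon/200$.

Suppose the formula is unsatisfiable. Then $P$ satisfies **NTSC** by Corollary 3.3. By Lemmas 1.7 and 3.2, every marginal of $P$ is within $\tau/4+\kappa$ of $N(0,1)$ on all intervals, and has second moment within $\kappa$ of $1$. Weak convergence together with convergence of second moments implies convergence in $d_W$. So (a) holds once $\tau$ and $\kappa$ are small enough in terms of $\varepsilon$.

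Suppose the formula is satisfiable. Lemma 3.4 gives a unit $v$ with $\|v\cdot X-\psi(a\cdot g)\|_{L^2}\le\varepsilon/50$. Let $g_i$ be the Gaussian vector which produced the sample $x_i$. By Markov's inequality, with probability at least $0.99$,
$$\frac1n\sum_i\big(v\cdot x_i-\psi(a\cdot g_i)\big)^2\le\varepsilon^2/4.$$
The numbers $\psi(a\cdot g_i)$ are independent samples from $\nu$. So their empirical distribution is within $\varepsilon/2$ of $\nu$ in $d_W$ with probability $1-o(1)$. This gives (b), and proves Theorem 1.4.

## 5 Applications

### 5.1 One Cluster versus Two

We prove Theorem 1.3. We may assume that $\gamma$ is large. Use the reduction of Section 4 with $\nu$ uniform on $\{-1,1\}$ and $\varepsilon=1/(4\gamma)$. Only the satisfiable case remains to be checked.

The optimal coupling on the line is monotone. So sorting along $v$ splits $P$ into halves $C_-$ and $C_+$ such that the average of $(v\cdot x\mp1)^2$ over $C_\pm$ is at most $2\varepsilon^2$. Therefore $\sigma_v(C_\pm)^2\le2\varepsilon^2$, and the two means are at least $1$ apart along $v$. By Lemma 1.7(a), we also have $\sigma(C_\pm)^2\le2(1+\kappa)\le3$.

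Let $L$ stretch $v$ by the factor $1/(2\varepsilon)$ and fix $v^\perp$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So $\sigma(LC_\pm)^2\le\frac12+3\le4$. The new means are at least $2\gamma$ apart, and hence the clusters are $\gamma$-separated.

For **weak-NTSC**, choose a unit vector $u\in V_1$ orthogonal to $v$. The variable $u\cdot X$ is exactly standard normal, and $u\cdot Lx=u\cdot x$. By Lemma 1.7(c), every $T\subseteq C_\pm$ with $|T|\ge n_0$ satisfies
$$\sigma(LT)^2\ge\sigma_u(T)^2\ge\frac{|T|^2}{4n^2}=\frac{|T|^2}{16|C_\pm|^2}\ge\frac{|T|^2}{64|C_\pm|^2}\,\sigma(LC_\pm)^2.$$
This proves Theorem 1.3.

### 5.2 Subspaces of $\ell_1$ and Stability of the Mean

Part (ii) below is the kind of certification problem studied in [HL19]. Here the assumption is ETH rather than Small Set Expansion.

**Corollary 5.1.** *For every sufficiently small constant $\delta>0$, both of the following problems are hard.*

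*(i) Given a subspace of $\mathbb R^n$, decide whether all its vectors satisfy $\|f\|_1\ge\frac34\sqrt n\|f\|_2$, or some nonzero vector satisfies $\|f\|_1\le3\sqrt{\delta n}\|f\|_2$.*

*(ii) Given $P$ with $\sigma(P)\le2$, decide whether every deletion of at most $\delta n$ points moves the mean by $O(\delta\sqrt{\log(1/\delta)})$, or some such deletion moves it by at least $\sqrt\delta/2$.*

**Proof:** Let $\nu$ take the value $\sqrt{(1-\delta)/\delta}$ with probability $\delta$, and $-\sqrt{\delta/(1-\delta)}$ otherwise. Apply Theorem 1.4 with $\varepsilon\le\delta$. Lemma 1.7(a) gives $\sigma(P)\le2$.

For (i), use the subspace of all vectors $(v\cdot x)_{x\in P}$. The mean absolute value and the root mean square of a distribution are $1$-Lipschitz in $d_W$. The mean absolute value is $\sqrt{2/\pi}>3/4$ for $N(0,1)$, and at most $2\sqrt\delta$ for $\nu$.

For (ii), couple each marginal with the distribution it approximates. In the Gaussian case, an event of probability at most $\delta$ contributes at most $O(\delta\sqrt{\log(1/\delta)})+\varepsilon$ to the mean in absolute value. In the other case, deleting the top $\lfloor\delta n\rfloor$ points along $v$ leaves a mean of at most $-\sqrt\delta+2\varepsilon+o(1)$ along $v$. In both cases the original mean of the marginal is within $\varepsilon$ of $0$. ∎

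## Appendix

### Missing proofs from Section 1.4

**Proof of Claim 1.6:** Take $M$ from Theorem 1.5 with $t=\lceil4\log_2(1/\eta)\rceil$, and let $N=N_0^4$. View $(\mathbb C^{N_0})^{\otimes4}$ as the space of $N_0^2\times N_0^2$ matrices. This space has an orthonormal basis of Hermitian matrices. In that basis it becomes $\mathbb C^N$, and the Hermitian matrices become $\mathbb R^N$.

On two copies of this space, let $M'$ apply $M$ to the first tensor factor of the first copy and the second tensor factor of the second copy. Let $Q=(M'+\overline{M'})/2$ in the chosen basis. Then $Q$ is real symmetric, $0\preceq Q\preceq I$, and $Q$ and $M'$ have the same quadratic form on real vectors.

If the formula is unsatisfiable, expand $a$ and $b$ along the factors on which $M$ does not act. This writes $\langle a\otimes b,M'(a\otimes b)\rangle$ as a convex combination of values of $M$ on unit product vectors. So it is at most $\eta^4$.

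If the formula is satisfiable, let $y\otimes z$ be optimal for $M$. The vector $a=y\otimes z\otimes\bar y\otimes\bar z$ is a Hermitian matrix of norm $1$. The value of $Q$ on $a\otimes a$ equals the value of $M$ on $y\otimes z$, which is at least $1-\eta^4$. ∎

**Proof of Lemma 1.7:** We have $\mathbb E\|\frac1n\sum_{x\in P}xx^T-I\|_F^2\le\mathbb E|X|^4/n\le n^{-1/2}$. So (a) follows from Markov's inequality.

The sets $\{x:v\cdot x\in\mathcal I\}$, where $\mathcal I$ is an interval, form a class of VC dimension $O(D)$. Let $\mu$ be the law of $X$, let $\hat\mu$ be the empirical measure, and put $\alpha=D\log n/n$. By the relative deviation inequality of Vapnik and Chervonenkis [BBL05, Section 5], with probability $1-o(1)$ every set $S$ in the class satisfies
$$|\hat\mu(S)-\mu(S)|=O\big(\sqrt{\mu(S)\alpha}+\alpha\big).$$
This gives (b). Since $\alpha/\kappa=o(\kappa n_0/n)$, it also gives $\hat\mu(S)\le(1+\kappa)\mu(S)+\kappa n_0/n$.

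For (c), put $b=2B(1+\kappa)n/|T|$. By the last inequality, the fraction of $T$ within distance $t$ of its mean along $v$ is at most $bt+\kappa$. Hence
$$\sigma_v(T)^2\ge\int_0^\infty2t\,(1-\kappa-bt)_+\,dt=\frac{(1-\kappa)^3}{3b^2}\ge\frac{1-5\kappa}{12B^2}\cdot\frac{|T|^2}{n^2}.\qquad∎$$
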